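# Near-Optimal Energy and Latency of Asynchronous Federated Learning with Weakly Convex Losses, IID Streaming Data and Unlimited Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation for asynchronous federated learning (FL) usually minimizes energy and latency under a surrogate constraint, such as a quota of training samples. We solve the problem with model accuracy itself as the constraint, up to logarithmic factors. The sample losses are $\mu$-weakly convex, $\beta$-smooth ($\beta=\infty$ is allowed) and $G$-Lipschitz in mean square, with initial gap $\Delta\le G^2/\mu$. Each upload uses a fresh IID batch that is then discarded, and the target is a small Moreau-envelope gradient $\varepsilon$. We show that one integer, computed from the schedule, decides whether the target is attainable. A nested accelerated algorithm attains it by uploading two vectors at a time. In sufficiently high dimension, the converse holds for every protocol with polynomially many uploads, even with unlimited local computation and messages of polynomial length. This gives a formula for the minimum cost of any static heterogeneous network. With $M$ subchannels and $D$ samples per upload, the optimal latency is
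$$\tilde\Theta\!\left(\frac{\Delta}{\varepsilon^2}\min\Big\{\sqrt{\beta\mu},\frac{\mu G}{\varepsilon}\Big\}\Big(\frac1{\sqrt D}+\frac{G}{\varepsilon MD}\Big)\right)$$
rounds, provided that $\varepsilon$ is below $\min\{G/\sqrt D,\mu\Delta/G\}$ by a polylogarithmic factor.

## I. Introduction

A digital twin (DT) of an Internet of Things (IoT) network needs a model trained on data that the devices keep sensing. Chu *et al.* [1] train this model by asynchronous FL. A selected device solves a proximal problem on its local data and uploads the result. Device selection and transmit powers are chosen to minimize a weighted sum of energy and latency.

Model quality enters their formulation indirectly. They quote a convergence bound [2] for smooth, weakly convex losses, observe that it improves with the number of training samples, and impose a sample quota. The underlying question remains: *how much energy and time does it take to reach a given accuracy?*

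An answer must overcome two obstacles. First, samples processed in parallel are worth less than samples processed in sequence, and an asynchronous schedule mixes the two at many time scales. Second, a device that solves a local optimization problem is not a gradient oracle. It holds entire loss functions and can upload anything about them, so oracle lower bounds do not apply.

We address both obstacles for IID streaming data, under the assumptions of Section III and in the high-accuracy regime (3). Our contributions are the following.

1. We replace the sample quota by a condition on a *progress index* of the schedule. Up to logarithmic factors in the accuracy, this condition is necessary and sufficient.
2. We give an algorithm that attains the bound on every data-independent schedule. Its cost scales with $\sqrt{\beta\mu}$ in place of $\beta$. For nonsmooth losses it needs $\tilde O(\varepsilon^{-4})$ samples but, given enough subchannels, only $\tilde O(\varepsilon^{-3})$ rounds.
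3. We prove a matching information-theoretic converse in high dimension, for every ratio $\beta/\mu$. It permits arbitrary local training and message-dependent scheduling.
4. For static networks, we express the minimum cost of training through the cost of collecting a single batch of samples.

Section II reviews earlier work and Section III gives the model. Section IV states the problem, the algorithm and the theorems. Section V evaluates two networks, and Section VI concludes. Proofs are in the Appendix.

## II. Related Works

### A. Resource-Efficient Asynchronous Federated Learning

The designs in [1], [3], [4] optimize resources using an upper bound for one training algorithm. Optimal time complexities for asynchronous methods were developed in the oracle model in [5], and variance reduction was added in [6], [7]. The method of [6] is proved optimal when the number of workers is at most the square root of the data size.

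For smooth losses and homogeneous data, Murata and Suzuki [8] achieve $O(D^{-1/2}\varepsilon^{-2}+(MD)^{-1}\varepsilon^{-3})$ rounds. When $\mu=\beta$, our converse shows that unlimited local computation cannot improve this rate in our regime, apart from logarithms. When $\mu\ll\beta$, our algorithm reaches Moreau-envelope stationarity faster by a factor of at least $\sqrt{\beta/\mu}$, again up to logarithms.

### B. Weakly Convex Optimization and Lower Bounds

The $O(\varepsilon^{-4})$ sample bound for weakly convex losses is due to [9], and minibatch speedups appear in [10]. The minibatch-proximal method of [11] uses weak convexity to save rounds, while its sample count remains proportional to $\beta$. The geometric mean $\sqrt{\beta\mu}$ is known in deterministic and finite-sum optimization [12]–[14]. A $\sqrt D$ saving in rounds is known for convex problems [15].

Our algorithm builds on nested and tree-structured variance reduction [16], [17] and on optimistic acceleration [18]. Its damping step is inspired by negative momentum [19] and gradient sliding [20]. The new element is an accelerated recursion that loses only a factor $1-O(1/J)$ at each of up to $J$ levels.

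The lower bounds in [21]–[23] restrict either access to the losses or the form of the updates. Our construction borrows chains with rarely observed links from [21], [24], weakly biased signs from [25], pointer chasing from [26], and the hiding of one informative coordinate among many from [27]. The new task is to realize these mechanisms at all scales, with individually weakly convex losses that the devices see in full.

## III. System Model

### A. Digital Twin Modelling

The DT model $w\in\mathbb R^d$ is trained on the population loss $L(w)=\mathbb E\,\ell(w;\xi)$. All devices sample from the same unknown distribution. Let $0<\mu\le\beta\le\infty$.

**Assumption 1** (Smoothness). Each $\ell(\cdot;\xi)$ has a $\beta$-Lipschitz gradient. If $\beta=\infty$, differentiability is not required.

**Assumption 2** (Weak convexity). Each $\ell(\cdot;\xi)+\frac\mu2\|\cdot\|^2$ is convex.

**Assumption 3** (Gradients and gap). Each $\ell(\cdot;\xi)$ is $G_\xi$-Lipschitz, with $\mathbb EG_\xi^2\le G^2$. Also $L(0)-\inf L\le\Delta$.

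Set $m=4\mu$. We use the standard accuracy measure for this class [9], the norm of the Moreau-envelope gradient:
$$S(w)=m\|w-p(w)\|,\qquad p(w)=\arg\min_y\Big\{L(y)+\frac m2\|y-w\|^2\Big\}.$$
Always $S\le G$. For finite $\beta$, we have $\frac34S(w)\le\|\nabla L(w)\|\le(1+\beta/m)S(w)$. Hence our converse also applies to the gradient norm.

### B. Asynchronous Federated Learning

There are $N$ devices and $M$ subchannels. A *job* on device $n$ has three steps.

- **Publication.** The server sends the device any information that it has.
- **Local training.** The device obtains $D_n$ fresh samples. It sees their entire loss functions and may compute without restriction.
- **Upload.** The device sends $Z$ bits and retains nothing about the samples.

At most $M$ jobs run at once, and at most one runs on each device. The server launches at most $U$ jobs and then outputs $\hat w$.

Let $\omega$ collect the channel gains, CPU frequencies and random coins. It is independent of the samples. The server's decisions may depend on $\omega$ and on all messages received so far. The duration of a job is determined by $\omega$ and these decisions. The *schedule* is the ordered list of launches and completions, together with the batch sizes.

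### C. Computation and Communication Models

Following [1], a job with transmit power $0<p\le p_n^{\max}$ has latency and energy
$$T_n(p)=\frac{D_nc_n}{f_n}+\frac{z_n}{r_n(p)},\qquad E_n(p)=\zeta D_nc_nf_n^2+\frac{pz_n}{r_n(p)}.$$
Here $c_n$ is the number of cycles per sample, $f_n$ the CPU frequency, $\zeta$ the capacitance, $z_n$ the nominal upload size, and $r_n(p)$ the Shannon rate of a subchannel. We charge these amounts whatever a protocol computes or sends. The network is *static* if $T_n(\cdot)$ and $E_n(\cdot)$ are known and do not change. Theorems 1 and 2 do not need a static network.

## IV. Problem Formulation

For weights $\theta_t,\theta_e\ge0$, the cost of a schedule is $\theta_t$ times its wall-clock length plus $\theta_e$ times its total energy. The end-to-end problem is
$$(\mathcal P0)\qquad C^*(\varepsilon)=\inf_{\text{protocols}}\ \sup\ \mathbb E[\text{cost}]\qquad\text{s.t.}\quad \sup\ \mathbb E\,S(\hat w)\le\varepsilon .$$
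Both suprema range over distributions satisfying Assumptions 1–3. The infimum ranges over device selection, power control, local training and aggregation.

### A. The Progress Index

Fix an integer $J\ge1$. Consider tasks $c=0,1,2,\dots$ with levels
$$\nu(c)=\max\{j\le J:\ 2^j\text{ divides }c\}.$$
Task $c$ asks for $4^{\nu(c)}$ samples, so the demands are $4^J,1,4,1,16,1,4,1,\dots$, capped at $4^J$.

Let $\eta_n=\lfloor\log_4D_n\rfloor$. Along any schedule, maintain a *counter* and a *pool*, both initially zero. A job launched on device $n$ while the counter equals $c$ has *target*
$$e=2^{\eta_n}\lceil c/2^{\eta_n}\rceil.\tag{1}$$

- If $e>c$, the job is *local*. At its completion, the counter is raised to $e$ if it is smaller.
- If $e=c$, the job is *pooled*. At its completion, $D_n$ is added to the pool if the counter still equals $c$. When the pool reaches $4^{\nu(c)}$, the counter becomes $c+1$.

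The pool is emptied whenever the counter changes. The **progress index** $\rho_J$ is the final counter. It depends only on the schedule. The threshold that it must reach is
$$K_J=\Big\lceil\frac{\mu\Delta}{G^2}\,4^J\min\big\{\sqrt{\beta/\mu},\,2^J\big\}\Big\rceil.\tag{2}$$
Throughout, we assume
$$\mu\Delta\le G^2,\qquad 2^J\ge\frac{G^2}{\mu\Delta},\qquad 4^J\ge\max_nD_n.\tag{3}$$
Thus $2^J\le K_J\le8^J$. The accuracy will be about $G2^{-J}$, so the last condition says that it is no larger than the sampling error $G/\sqrt{D_n}$ of one batch.

### B. Nested Accelerated Training

If $2^J<500J$, the algorithm outputs $0$. Otherwise set
$$b=\min\Big\{\beta,\frac{\mu4^J}{(350J)^2}\Big\},\qquad I=\Big\lceil\log_2\big(350J\sqrt{b/\mu}\big)\Big\rceil\le J,\qquad T=\lfloor K_J/2^I\rfloor,$$
$$\bar\beta=b+m,\qquad\gamma=\frac1{6J},\qquad A_0=\frac2m,\qquad a=\gamma\sqrt{A_0/\bar\beta}.$$
If $b=\beta$, let $\tilde\ell=\ell$. Otherwise let $\tilde\ell(w;\xi)=\min_y\{\ell(y;\xi)+\frac b2\|y-w\|^2\}$, whose gradient is obtained from a local proximal problem.

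Each batch mean below is one task and uses fresh samples. We write $\delta(x,y)$ for the batch mean of $\nabla\tilde\ell(x;\xi)-\nabla\tilde\ell(y;\xi)$.

> **Algorithm 1.** Set $w_0=0$ and draw $\tau$ uniformly from $\{0,\dots,T-1\}$. For $t=0,\dots,T-1$:
>
> 1. Let $k=\nu(t2^I)-I$. If $k=J-I$, let $g_t$ be the batch mean of $\nabla\tilde\ell(w_t;\xi)$. Otherwise let $g_t=g_{t-2^k}+\delta(w_t,w_{t-2^k})$.
> 2. Let $w_{t+1}$ be the $x$-component of $\mathrm{Solve}_I((A_0,w_t,w_t),g_t)$.
>
> Output $\hat w=w_\tau$.
>
> **Procedure** $\mathrm{Solve}_j(s,g)$, with state $s=(A,x,z)$:
>
> 1. If $j=1$, set $\bar z=z-ag$ and $x'=(Ax+a\bar z)/(A+a)$. Then set $g'=g+\delta(x',x)+m(x'-x)$ and $s'=(A+a,x',z-ag')$.
> 2. If $j>1$, set $s_1=(A_1,x_1,z_1)=\mathrm{Solve}_{j-1}(s,g)$. Then set $g'=g+\delta(x_1,x)+m(x_1-x)$ and $s'=\mathrm{Solve}_{j-1}(s_1,g')$.
> 3. Return $s^+=(1-\gamma)s'+\gamma s$, averaging in the coordinates $(A,Ax,z)$.

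A call to $\mathrm{Solve}_j$ contains $2^j-1$ tasks, and its middle task has level $j-1$. Thus iteration $t$ occupies tasks $t2^I,\dots,(t+1)2^I-1$.

The algorithm runs asynchronously by following the counter. At counter $c$, the server holds the program state just before task $c$ and sends it to each new job. A pooled job uploads its sum for that task. A local job executes tasks $c,\dots,e-1$ itself, which needs at most $\sum_{j<\eta_n}2^{\eta_n-1-j}4^j\le D_n$ samples. The server adopts its result if it raises the counter. Appendix A shows that two vectors per upload suffice.

### C. Algorithm Analysis

Below, $C$ and $c$ denote positive absolute constants.

**Theorem 1** (Achievability). *Under Assumptions 1–3 and (3), on every schedule that is independent of the samples and has $\rho_J\ge K_J$, Algorithm 1 satisfies*
$$\big(\mathbb E\,S(\hat w)^2\big)^{1/2}\le\varepsilon_J^+:=CJ\,G2^{-J}.$$
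*Each upload contains at most two vectors. For fixed problem parameters, $O(d\log d)$ bits suffice.*

Proof: See Appendix A. ∎

**Theorem 2** (Converse). *Assume (3) and fix $U$. There are $d_0,c'>0$, depending on the problem parameters, $J$ and $U$, with the following property. If $d\ge d_0$ and $Z\le e^{c'd}$, then for every protocol there is a distribution satisfying Assumptions 1–3 on which*
$$\Pr\big\{\rho_J<K_J\ \text{ and }\ S(\hat w)<\varepsilon_J^-\big\}\le\frac1{10},\qquad\varepsilon_J^-:=\frac{c\,G2^{-J}}{(J+\ln U)^{5/2}}.$$

Proof: See Appendices B and C. ∎

**Remark 1.** These theorems separate learning from resource allocation. Whatever the fading process, and whether or not its statistics are known, the scheduler's task is to make $\rho_J\ge K_J$ cheaply. The same training algorithm is then near-optimal.

### D. Device Selection and Power Control

In a static network, let $\Omega_n=\inf_p\{\theta_tT_n(p)+\theta_eE_n(p)\}$. This is the single-job power control problem that [1] solves with the Lambert function. Let $\Omega(s)$ be the infimum cost of a schedule whose completed jobs contain at least $s$ samples. Define
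$$\Psi_J=\min_n\ \max\Big\{\frac{\Omega_n}{2^{\eta_n}},\ \max_{\eta_n\le j\le J}\frac{\Omega(4^j)}{2^j}\Big\}.\tag{4}$$

**Theorem 3** (Minimum cost). *In a static network satisfying (3), the infimum cost of a schedule with $\rho_J\ge K_J$ lies between $K_J\Psi_J$ and $2(J+2)K_J\Psi_J$. Suppose also that $U\ge32^J$ and that $Z$ lies between $d\ln^2d$ and a fixed polynomial in $d$. Then, for all sufficiently large $d$,*
$$C^*(\varepsilon_J^+)\le2(J+2)K_J\Psi_J,\qquad C^*(\varepsilon_J^-/2)\ge\tfrac25K_J\Psi_J.$$

Proof: See Appendix D. ∎

**Remark 2.** We have $K_J\le K_{J+1}\le8K_J$. Since $\Omega(4s)\le4\Omega(s)$, also $\Psi_J\le\Psi_{J+1}\le2\Psi_J$. Let $U$ be a sufficiently large fixed power of $G/\varepsilon$. Let $\varepsilon$ be below $\min\{G/\sqrt{\max_n D_n},\mu\Delta/G\}$ by a polylogarithmic factor. Then Theorem 3 gives
$$C^*(\varepsilon)=\tilde\Theta\Big(\frac\Delta{\varepsilon^2}\min\Big\{\sqrt{\beta\mu},\frac{\mu G}\varepsilon\Big\}\,\Psi_{\lceil\log_2(G/\varepsilon)\rceil}\Big),$$
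where $\tilde\Theta$ hides powers of $\ln(G/\varepsilon)$.

## V. Case Studies

We work under the conditions of Remark 2 and write $K=\Delta\varepsilon^{-2}\min\{\sqrt{\beta\mu},\mu G/\varepsilon\}$.

**Identical devices.** Suppose that $N\ge M$ and that every job has $D$ samples, latency $T_0$ and energy $E_0$. For $s\ge D/4$,
$$\Omega(s)=\Theta\Big(\theta_tT_0\big(1+\tfrac s{MD}\big)+\theta_eE_0\tfrac sD\Big).$$
Substituting into (4) gives
$$\text{latency}=\tilde\Theta\Big(KT_0\Big(\frac1{\sqrt D}+\frac G{\varepsilon MD}\Big)\Big),\qquad\text{energy}=\tilde\Theta\Big(\frac{KE_0G}{\varepsilon D}\Big).$$
The schedule of Appendix D attains both. Subchannels give a linear speedup until $M\approx G/(\varepsilon\sqrt D)$, and only logarithmic gains afterwards. This threshold does not depend on $\beta$ or $\mu$.

**Increasingly slow devices.** Let $D_n=1$, $T_n=\sqrt n$, $M=N\ge4^J$ and $(\theta_t,\theta_e)=(1,0)$. Then $\Omega(1)=1$ and $\Omega(s)\le\sqrt s$ for integers $s\le 4^J$, so $\Psi_J=1$. The optimal latency is $\tilde\Theta(K)$, as if every device were as fast as the first.

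Synchronous rounds with a fixed cohort size $M'$ last at least $\sqrt{M'}$ each. By the first case, their total latency is at least $K\sqrt{M'}\,(1+G/(\varepsilon M'))\ge K\sqrt{G/\varepsilon}$, up to logarithms. No choice of local training removes this gap.

## VI. Conclusion

For weakly convex losses and IID streaming data at high accuracy, the progress index determines what an asynchronous schedule can achieve, up to logarithms. It also gives the minimum energy–latency cost of a static network.

The dimension required by our converse is exponential in $K_J$. Its losses are Lipschitz in mean square, whereas the bound quoted in [1] assumes uniformly bounded gradients. We do not treat non-IID devices, retention of samples between jobs, or savings from uploads shorter than the nominal size.

## Appendix

### A. Proof of Theorem 1

If $2^J<500J$, the claim follows from $S\le G$. Otherwise, condition on the schedule. The final state descends from a fixed sequence of pooled tasks and local jobs, which use disjoint samples. It therefore has the law of a sequential run in which task $c$ uses a fixed number, at least $4^{\nu(c)}$, of fresh samples.

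If $b<\beta$, then $b\ge2\mu$. By standard properties of Moreau envelopes [9], [28], $\tilde\ell$ is then $b$-smooth, $2\mu$-weakly convex and $G_\xi$-Lipschitz, with $0\le\ell-\tilde\ell\le G_\xi^2/(2b)$. So in both cases $\tilde L=\mathbb E\tilde\ell$ satisfies
$$0\le L-\tilde L\le\epsilon_s:=(350J)^2G^24^{-J}/(2\mu).\tag{5}$$

Call $\phi$ *admissible* if it equals $\tilde L+\frac m2\|\cdot\|^2$ plus an affine function. Such a function is $\frac m2$-strongly convex. Define
$$V(x,y)=\mathbb E\|\nabla\tilde\ell(x;\xi)-\nabla\tilde\ell(y;\xi)+m(x-y)\|^2.$$
Then $\sqrt V$ satisfies the triangle inequality, and $V$ bounds the variance of one gradient difference. Each $\tilde\ell+\frac m2\|\cdot\|^2$ is convex and $\bar\beta$-smooth. Averaging its co-coercivity inequality gives
$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac{V(x,y)}{2\bar\beta}.\tag{6}$$

*1) The inner recursion.* A call to $\mathrm{Solve}_j$ increases $A$ by $a_j=(1-\gamma)^j2^{j-1}a$. For its input $s$ and output $s^+$, put $\bar z=(A^+x^+-Ax)/a_j$. This ratio is unchanged by the averaging in step 3, so it agrees with step 1 when $j=1$.

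**Lemma 1.** *Let $\phi$ be admissible, fix $u$, and put $\Phi(s)=A(\phi(x)-\phi(u))+\frac12\|z-u\|^2$. If $A\ge A_0$ and $g=\nabla\phi(x)$, then*
$$\mathbb E\Big[\Phi(s^+)+\frac\gamma2\Big(\|\bar z-z\|^2+\|z^+-z\|^2+\frac{A_0}{\bar\beta}V(x,x^+)\Big)\Big]\le\Phi(s).$$

*Proof.* Apply (6) at base point $x^+$ to $x'$ and to $x$, with weights $(1-\gamma)A'$ and $\gamma A$. The linear terms cancel. Treating $\frac12\|z-u\|^2$ in the same way gives
$$\Phi(s^+)+\frac\gamma2\Big(\|z^+-z\|^2+\frac{A_0}{\bar\beta}V(x,x^+)\Big)\le(1-\gamma)\Phi(s')+\gamma\Phi(s).$$
Since $1-\gamma\ge5/6$, it suffices to prove
$$\mathbb E\Phi(s')\le\Phi(s)-\tfrac35\gamma\,\mathbb E\|\bar z-z\|^2.\tag{7}$$

Let $j=1$. By (6) at base point $x'$,
$$A'(\phi(x')-\phi(u))-A(\phi(x)-\phi(u))\le a\langle\nabla\phi(x'),\bar z-u\rangle-\frac A{2\bar\beta}V(x,x').$$
We have $\mathbb Eg'=\nabla\phi(x')$ and
$$2a\langle g',\bar z-u\rangle=\|z-u\|^2-\|z'-u\|^2+a^2\|g'-g\|^2-\|\bar z-z\|^2.$$
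Also $\mathbb E\|g'-g\|^2\le V(x,x')$ and $a^2\le A/\bar\beta$. Hence $\mathbb E\Phi(s')\le\Phi(s)-\frac12\|\bar z-z\|^2$, which implies (7).

Let $j>1$, and let $\bar z_1,\bar z_2$ belong to the two recursive calls. The error $e=g'-\nabla\phi(x_1)$ has conditional mean zero and conditional second moment at most $4^{1-j}V(x,x_1)$. The second call receives the exact gradient of the admissible function $\phi+\langle e,\cdot\rangle$.

Apply the induction hypothesis to that function, conditionally on $s_1$ and $e$. Rewriting the result in terms of $\phi$ adds $-a_{j-1}\langle e,\bar z_2-u\rangle$ to its right side. As $\mathbb E\langle e,z_1-u\rangle=0$, the expectation of this term is at most
$$\frac\gamma8\mathbb E\|\bar z_2-z_1\|^2+\frac{2a_{j-1}^2}\gamma\mathbb E\|e\|^2\le\frac\gamma8\mathbb E\|\bar z_2-z_1\|^2+\frac{\gamma A_0}{2\bar\beta}\mathbb EV(x,x_1).$$
The hypothesis for the first call cancels the last term. Therefore
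$$\mathbb E\Phi(s')\le\Phi(s)-\frac\gamma2\,\mathbb E\Big[\|\bar z_1-z\|^2+\|z_1-z\|^2+\frac34\|\bar z_2-z_1\|^2\Big].$$
Now $2(\bar z-z)=(\bar z_1-z)+(z_1-z)+(\bar z_2-z_1)$. By Cauchy–Schwarz, the bracket is at least $\frac65\|\bar z-z\|^2$. This proves (7). ∎

The parameters give $a_I\ge\frac5{12}2^Ia\ge15A_0$. Take $u$ to be the minimizer of $\phi$ and start at $(A_0,x,x)$. Strong convexity gives $\Phi(s)\le2A_0(\phi(x)-\min\phi)$. So the output of $\mathrm{Solve}_I$ satisfies
$$\mathbb E\phi(x^+)-\min\phi\le\tfrac18(\phi(x)-\min\phi).\tag{8}$$

*2) The outer loop.* Put
$$\phi_t=\tilde L+\tfrac m2\|\cdot-w_t\|^2,\qquad\Gamma_t=\phi_t(w_t)-\min\phi_t,\qquad e_t=g_t-\nabla\tilde L(w_t).$$
Inequality (8) applies to $\phi_t'=\phi_t+\langle e_t,\cdot\rangle$. If $p$ minimizes $\phi_t$, strong convexity gives $|\langle e_t,y-p\rangle|\le\phi_t(y)-\min\phi_t+\|e_t\|^2/m$ for all $y$. Using this at $y$ and at the minimizer of $\phi'_t$ yields
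$$\phi_t'(y)-\min\phi_t'\le2(\phi_t(y)-\min\phi_t)+2\|e_t\|^2/m.$$
The same holds with the two functions exchanged. Hence
$$\mathbb E[\phi_t(w_{t+1})-\min\phi_t]\le\mathbb E\big[\Gamma_t/2+3\|e_t\|^2/m\big].\tag{9}$$
Let $X=\sum_{t<T}\mathbb E\Gamma_t$ and $Y=\sum_{t<T}\mathbb E\|e_t\|^2/m$. Since $\tilde L\le\phi_t$ with equality at $w_t$, summing (9) gives
$$X\le2(\Delta+\epsilon_s)+6Y.\tag{10}$$
Write $V_t=\mathbb EV(w_t,w_{t+1})$. The triangle inequality through $p$, together with (6) and (9), gives $\sum_tV_t\le6\bar\beta(X+2Y)$.

Each $e_t$ is a sum of batch errors from step 1. These are martingale differences, so they are orthogonal. Exactly one comes from a plain gradient mean, and its second moment is at most $G^24^{-J}$.

An error created at time $t$ with $k<J-I$ is used in at most $2^k$ iterations. Its second moment is at most $4^{-I-k}2^k\sum_{r=t-2^k}^{t-1}V_r$. For fixed $k$, these summation windows are disjoint. Consequently,
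$$Y\le\frac{TG^24^{-J}}m+\frac{6J\bar\beta}{4^Im}(X+2Y)\le\frac{TG^24^{-J}}m+\frac{X+2Y}{20}.$$
With (10), this gives $X\le3(\Delta+\epsilon_s)+10TG^24^{-J}/m$.

Strong convexity and (5) give $S(w_t)^2\le4m(\Gamma_t+\epsilon_s)$. Finally, $T\ge\max\{1,\mu\Delta4^J/(1400JG^2)\}$. Thus $\mathbb ES(\hat w)^2=O(J^2G^24^{-J})$.

*3) Upload length.* The server keeps a copy of the state sent to each running job. If $\eta_n<I$, a local job finishes a call to $\mathrm{Solve}_{\eta_n}$ and uploads $(x^+,z^+)$. If $\eta_n\ge I$, it uploads its last outer iterate, and also $w_\tau$ if it produced it. Later tasks use no other vector created by the job.

For fixed samples, every update is Lipschitz in the earlier vectors, with a constant independent of $d$ and of the distribution. All vectors leading to the output are bounded by such a constant times the largest $G_\xi$ among at most $2\cdot4^JK_J$ samples. Chebyshev's inequality bounds this maximum outside an event of probability $4^{-J}$. Since $S$ is Lipschitz and at most $G$, clipping and rounding to $O(\log d)$ bits per coordinate adds only $O(G^24^{-J})$ to $\mathbb ES^2$. ∎

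### B. The Hard Distribution for Theorem 2

Notation from Algorithm 1 is not used here. Set
$$K=K_J,\quad I=\min\{J,\lfloor\log_4(\beta/\mu)\rfloor\},\quad T=\lceil K/2^I\rceil,\quad q=\lceil4\ln(20(U+K))\rceil.$$
Then $q\ge J$. By (3), both $T$ and $2^{J}$ are at most $4^{J+1}\mu\Delta/G^2$.

The distribution hides a sequence of pointers. Each pointer gives the location of the information about the next one, and every stationary point reveals the last.

*1) Links.* Give each task $c<T2^I$ a list of *stages*, with levels
$$j_0,\ j_0+1,\ \dots,\ \nu(c),\ \nu(c).$$
Here $j_0=0$ if $\nu(c)<I$, and $j_0=I$ otherwise. The top level occurs twice. A stage of level $j<I$ consists of $q$ *sharp* links of that level. A stage of level $j\ge I$ consists of one *weak* link. Number all links $1,\dots,P$ in order.

If $I\ge1$, the sharp links form $T$ identical runs, each of some length $\bar n$. Their levels $j_1,\dots,j_{\bar n}$ satisfy
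$$j_l\le j_{l-1}+1,\qquad W:=\sum_l2^{j_l}\le\tfrac32qI2^I.$$
If $I=0$, put $\bar n=0$ and omit everything that concerns runs.

*2) Samples.* Choose $d_P$ large and put $d_i=256\cdot4^Jd_{i+1}$. The Gilbert–Varshamov bound gives codes $\mathcal C_i\subset\{\pm1\}^{d_i}$ with $|\mathcal C_i|\ge e^{d_i/8}$ and Hamming distance at least $d_i/4$. Draw independent uniform pointers $u_i^*\in\mathcal C_i$, and let $\mathcal C_0=\{u_0^*\}$. Given the pointers, a sample has the following independent parts.

- **Presence bits.** Position $l$ of a run has a bit $B_l$ of mean $p_l=4^{-j_l}/64$, shared by all runs. The weak links of level $j$ share a bit $B'_j$ of mean $4^{-I}$. A link is *present* if its bit is one.
- **Flags.** Each *column* $(i,u)$, with $0\le i\le P$ and $u\in\mathcal C_i$, has a flag $F(i,u)$. It equals one if $u=u_i^*$. Otherwise it is Bernoulli with a small absolute mean $\theta$.
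- **Hints.** If link $i$ is present, column $(i-1,u)$ also has a hint $g(i,u)$.
  - For $u\ne u_{i-1}^*$, the hint is uniform on $\mathcal C_i$ if the link is sharp, and uniform on $\{\pm1\}^{d_i}$ if it is weak.
  - For $u=u_{i-1}^*$, a sharp hint equals $u_i^*$. A weak hint of level $j$ has independent signs with mean vector $\delta_ju_i^*$, where $\delta_j=2^{I-j}/(17\sqrt q)$.

We call the columns $(i,u_i^*)$ *planted* and the others *null*.

*3) Variables.* Let $c_0$ be a small absolute constant and $\zeta_0=c_0/(\bar n+1)$. Choose unit vectors $e(i,u)\in\mathbb R^{\bar d}$, one for each column, whose pairwise inner products are at most $\zeta_0$ in absolute value. Random signs provide these with $d_1\le\bar d=O(\zeta_0^{-2}(d_1+\ln P))$.

Every weak link and the last link of every run is *recorded*. List these links as $i_1<\dots<i_R=P$, and put $i_0=0$. Record $r$ has type $j$ if it is a weak link of level $j$, and type $*$ otherwise. The scales of the types are $\lambda_j=2^{j-I}$ and $\lambda_*=1$. Write $\lambda(r)$ for the scale of record $r$. By construction,
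$$\lambda(r+1)\le2\lambda(r),\qquad R=O(4^J),\qquad\sum_r\lambda(r)=O(J4^J\mu\Delta/G^2).\tag{11}$$
Let $v_r(u)=e(i_r,u)$ for type $*$. For the other types let $v_r(u)=u/\sqrt{d_{i_r}}$, padded with zeros. For each $r$, these are unit vectors at mutual distance at least one. Put $v_r^*=v_r(u_{i_r}^*)$ and $a_r^*=e(i_{r-1},u^*_{i_{r-1}})$.

The model $w$ consists of a block $\lambda(r)y_r\in\mathbb R^{\bar d}$ for each record and a *workspace* $\lambda_jx^j$ for each type. Every workspace has two distinguished blocks $x_{\rm in},x_{\rm out}\in\mathbb R^{\bar d}$. Sharing a workspace among all records of a type keeps the Lipschitz constant small.

*4) The loss.* Let $H(t)=t^2/2$ on $[0,1]$ and $H(t)=t-1/2$ for $t>1$. Put $Q(x)=49H(\|x\|/7)$. Fix the following smooth functions.

- $\psi$ is nonincreasing, equals one on $(-\infty,1/8]$, and vanishes on $[1/4,\infty)$.
- $\chi$ is nonincreasing, constant near zero, and zero on $[2/5,\infty)$, with $\chi'\le-1$ on $[1/8,1/4]$.
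- $\pi$ is a radial cutoff of the identity. It equals $y$ for $\|y\|\le4$ and vanishes for $\|y\|\ge5$.

Define
$$b_r=1-\sum_uF(i_r,u)\,\psi(\|y_r-v_r(u)\|),$$
$$\alpha_{r+1}=\sum_uF(i_r,u)\,\psi(\|y_r-v_r(u)\|)\,e(i_r,u),\qquad\alpha_1=a_1^*.$$
The following maps select the first unfinished record of type $j$:
$$(\mathrm{In}_j,\mathrm{Out}_j)=\sum_{r\text{ of type }j}b_r\ \psi\Big(\sum_{r'<r\text{ of type }j}b_{r'}\Big)\,\big(\alpha_r,\pi(y_r)\big).\tag{12}$$
For absolute constants $\kappa_1,\kappa_2\ge1$, the sample loss is
$$\begin{aligned}\ell={}&\kappa_2\sum_r\lambda(r)\Big[H\big((\|y_r\|-2)_+\big)-\sum_uF(i_r,u)\chi(\|y_r-v_r(u)\|)\Big]\\&+\sum_j\lambda_j\Big[\kappa_1H(\|x^j_{\rm in}-\mathrm{In}_j\|)+\kappa_1H(\|x^j_{\rm out}-\mathrm{Out}_j\|)+f_j(x^j)\Big].\end{aligned}\tag{13}$$
The second sum includes type $*$. We call its $\kappa_1$-terms *springs*. It remains to define the cores $f_j$.

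For a weak type $j$, the workspace is $x=(x_{\rm in},x_{\rm out})$. Let
$$h_j(x)=\sum_{i\text{ of level }j}\ \sum_u\psi(\|x_{\rm in}-e(i-1,u)\|)\,\big\langle g(i,u)/\sqrt{d_i},\ \pi(x_{\rm out})\big\rangle.$$
The summands have disjoint supports inside the ball of radius 7. So the gradient and Hessian of $h_j$ are bounded by an absolute constant $C_1$. Set
$$f_j(x)=Q(x_{\rm out})+\frac{4^IB_j'}{\delta_j}\big(C_1Q(x)-h_j(x)\big)-\frac{C_1}{\delta_j}Q(x).\tag{14}$$
The middle term is convex, and
$$\mathbb Ef_j(x)=Q(x_{\rm out})-\sum_{r\text{ of type }j}\psi(\|x_{\rm in}-a_r^*\|)\langle v_r^*,\pi(x_{\rm out})\rangle.\tag{15}$$

For type $*$, the workspace is $x=(x_0,\dots,x_{\bar n})$, with $x_0=x_{\rm in}$ and $x_{\bar n}=x_{\rm out}$. Let $\tau_l=2^{j_l}/W$. Put $\hat x_l=x_l/\sqrt{\tau_l}$ for $0<l<\bar n$, and $\hat x_l=x_l$ at the two ends. When $B_l=1$, let $\mathcal K_l$ be the convex set of pairs $(s,s')$ such that
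$$\langle e(i-1,u),s\rangle-\langle e(i,g(i,u)),s'\rangle\le2\zeta_0$$
for every link $i$ at position $l$ and every $u\in\mathcal C_{i-1}$. Set
$$\begin{aligned}f_*(x)={}&H((\|x\|-2)_+)+H((\|x_{\rm out}\|-1)_+)\\&+\sum_l\frac{B_l}{p_l}\,c_0\tau_l\,H\Big(\frac{\operatorname{dist}((\hat x_{l-1},\hat x_l),\mathcal K_l)}{c_0\tau_l}\Big).\end{aligned}\tag{16}$$

**Lemma 2.** *The absolute constants can be chosen so that the following hold for all pointers.*

*(a) Each $\ell$ is $C\sqrt q$-weakly convex and $Cq^44^I$-smooth. Moreover, $\mathbb EG_\xi^2\le Cq^44^J$ and $L(0)-\inf L\le CJ4^J\mu\Delta/G^2$.*

*(b) There is an absolute $c_1\in(0,1]$ such that $\|\nabla L(w)\|<c_1$ implies $\|y_r-v_r^*\|\le1/8$ for every $r$.*

*Proof of (a).* We first bound (12). Each $b_r$ is nonnegative and has a bounded Hessian. Along a unit direction $(t_r)_r$, this gives $|\partial b_r|=O(\sqrt{b_r}\|t_r\|)$ and $|\partial^2b_r|=O(\|t_r\|^2)$.

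Only records whose inner sum in (12) is at most $1/4$ contribute. They form a prefix on which $\sum b_r\le5/4$. On this prefix, Cauchy–Schwarz gives $\sum(b_r+|\partial b_r|+|\partial^2b_r|)=O(1)$. By the product rule, (12) and its first two derivatives are $O(1)$.

Record $r$ enters only the springs of its own type and of the type of $r+1$. By (11), the springs contribute $O(\kappa_1)$ to each record or workspace block of $\nabla_w\ell$. The springs of type $j$ are $O(1/\lambda_j)$-smooth in $w$. Hence the loss without its cores is $O(1)$-smooth, with squared Lipschitz constant $O(R+J)$.

The cores act on disjoint variables. By (14), the scaled core of a weak type $j$ has

- weak convexity $C_1/(\delta_j\lambda_j)=O(\sqrt q)$,
- smoothness $O(\sqrt q\,4^I)$,
- mean-square Lipschitz constant $O(4^I/\delta_j^2)=O(q4^j)$.

For a closed convex set, $tH(\operatorname{dist}/t)$ is a Moreau envelope of the distance. It is convex, $1$-Lipschitz, $1/t$-smooth, and at least $\operatorname{dist}-t/2$. In (16), each block occurs in at most two link terms. Both blocks of term $l$ are rescaled by at most $\sqrt{2/\tau_l}$. So $f_*$ is convex, with smoothness $O(\max_l1/(p_l\tau_l^2))=O(W^2)$. Its mean-square Lipschitz constant is $O(\sum_l1/(p_l\tau_l))=O(W^2)$. Here $W^2=O(q^44^I)$.

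Finally, the expectation of each bracket in (13) is $O(1)$ at zero and is bounded below by an absolute constant. The gap bound follows from (11).

*Proof of (b).* Let $r$ be the first record with $\|y_r-v_r^*\|>1/8$, and let $j$ be its type. Write $y=y_r$, $v=v_r^*$, $a=a_r^*$ and $x=x^j$.

Suppose that $\|y-v\|\le1/4$ or $\|y\|\ge3$. The first line of (13) then contributes a nonrandom gradient of norm at least $\kappa_2$ to block $r$. The springs contribute $O(\kappa_1)$. Taking $\kappa_2$ large relative to $\kappa_1$ gives $\|\nabla L\|\ge1$.

Now suppose that $\|y-v\|>1/4$ and $\|y\|<3$. At most one false codeword is at distance less than $1/2$ from $y$. Outside an event of probability at most $\theta$, it is not flagged. Then, locally in $y$, we have $b_r=1$, $\alpha_{r+1}=0$ and $(\mathrm{In}_j,\mathrm{Out}_j)=(a,y)$.

The cores do not involve the flags, and all other contributions to these blocks are bounded. Up to an error $O(\theta)$, the corresponding blocks of $\nabla L$ therefore equal the gradient of
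$$\Gamma(x,y)=\kappa_1H(\|x_{\rm in}-a\|)+\kappa_1H(\|x_{\rm out}-y\|)+\mathbb Ef_j(x),$$
plus a vector in the $y$-block that has nonnegative inner product with $y-v$.

It thus suffices to find a unit direction, with $y$-part a nonnegative multiple of $y-v$, along which $\Gamma$ has derivative at least a positive absolute constant. We then choose $\theta$ small.

*Weak type.* The gradient of (15) is bounded by an absolute constant $C_2$. Take $\kappa_1=8(C_2+1)$. If $\|x_{\rm in}-a\|\ge1/8$ or $\|x_{\rm out}-y\|\ge1/8$, then $\|\nabla_x\Gamma\|\ge1$. Otherwise, move both $x_{\rm out}$ and $y$ in direction $y-v$. The derivative is
$$\langle x_{\rm out}-v,y-v\rangle\ge\|y-v\|/8,$$
and the direction has length $\sqrt2\|y-v\|$.

*Type $*$.* Define $x^*$ by $\hat x_l^*=e(i,u_i^*)$ with $i=i_{r-1}+l$. Then $\|x^*\|^2\le3$. Near-orthogonality shows that $(\hat x_{l-1}^*,\hat x_l^*)\in\mathcal K_l$ whenever $B_l=1$. Hence $\Gamma$ is convex and nonnegative, and it vanishes at $(x^*,v)$.

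Use the planted inequalities of this run to bound the distances in (16), and telescope. The expected link terms sum to at least
$$\frac{\langle a,x_{\rm in}\rangle-\langle v,x_{\rm out}\rangle-2\bar n\zeta_0}{\sqrt2}-\frac{c_0}2.$$
Suppose that $\Gamma(x,y)\le c_0$. Then $\|x_{\rm in}-a\|$, $\|x_{\rm out}-y\|$ and $(\|x_{\rm out}\|-1)_+$ are $O(\sqrt{c_0})$. The display gives $\langle v,x_{\rm out}\rangle\ge1-O(\sqrt{c_0})$. For small $c_0$, this contradicts $\|y-v\|>1/4$.

So $\Gamma(x,y)\ge\max\{c_0,\|x\|-5/2\}$. By convexity, the derivative along $(x-x^*,y-v)$ is at least this quantity. The direction has length at most $\|x\|+6$, which completes the proof. ∎

*5) Scaling.* With $C\ge1$ from Lemma 2, set $\mu_0=\mu/(Cq^4)$ and $\varepsilon_0=G2^{-J}/(Cq^{5/2})$. Replace $\ell(w)$ by $(\varepsilon_0^2/\mu_0)\,\ell(\mu_0w/\varepsilon_0)$. Lemma 2(a) then gives Assumptions 1–3.

Suppose that $S(\hat w)<c_1\varepsilon_0$. Then $\|\nabla L(p(\hat w))\|<c_1\varepsilon_0$ and $\|\hat w-p(\hat w)\|\le\varepsilon_0/(4\mu_0)$. By Lemma 2(b), the last normalized record of $\hat w$ is within $3/8$ of $v_R^*$. Therefore
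$$S(\hat w)<c_1\varepsilon_0\quad\Longrightarrow\quad\text{nearest-codeword decoding of }\hat w\text{ gives }u_P^*.\tag{17}$$

### C. Proof of Theorem 2

Fix $\omega$ and number the jobs by completion. Write $k'\prec k$ if job $k'$ completes before job $k$ is launched. This relation is transitive. Treat the output as a last job that has no samples and follows all completed jobs.

**Lemma 3.** *Fix a schedule and all presence bits. Let each message be a function of the job's samples and its predecessors' messages. Suppose that the jobs have labels $r_k\in\{1,\dots,P\}$ with the following properties.*

1. *If $k'\prec k$, then $r_{k'}\le r_k$.*
2. *Let $n_k$ count the samples in which link $r_k$ is present, among the jobs $k'\preceq k$ with label $r_k$. Then $n_k=0$ if the link is sharp, and $n_k\delta_j^2\le1/16$ if it is weak of level $j$.*

*Then the output identifies $u_P^*$ with probability at most $(UP\sqrt Z+1)e^{-d_P/128}$.*

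*Proof.* We use two estimates.

*Guessing.* Suppose that a view depends on $u_i^*$ only through $n$ weak hints of bias $\delta$, with $n\delta^2\le1/16$. Their likelihood ratio against uniform signs has second moment $(1+\delta^2)^{nd_i}$. Let $\Pr_0$ denote the law under uniform signs. By Cauchy–Schwarz, any guess $\hat u$ satisfies
$$\Pr\{\hat u=u_i^*\}\le\frac{(1+\delta^2)^{nd_i/2}}{|\mathcal C_i|}\sum_u\sqrt{\Pr\nolimits_0\{\hat u=u\}}\le e^{-d_i/32}.\tag{18}$$
The final bound also holds for a view independent of $u_i^*$.

*Planting.* Let $(Y_u)$ be independent, and let $\mathsf M$ be a $Z$-bit function of them. Change the law of one $Y_u$ by a density bounded by $\Lambda$. Compare the joint law of $(Y_u,\mathsf M)$ with the product of its marginals. Pinsker's inequality then shows that the law of $\mathsf M$ changes in total variation by at most $\Lambda\sqrt{\mathrm I(Y_u;\mathsf M)/2}$.

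Independence gives $\sum_u\mathrm I(Y_u;\mathsf M)\le Z\ln2$. If $u$ has law $\varpi$, the average change is therefore at most
$$\Lambda\sqrt{Z\max_u\varpi(u)}.\tag{19}$$

*Hybrid argument.* Call job $k$ *truncated* if its columns $(i,u_i^*)$ are planted only for $i<r_k$. Truncate the jobs one at a time, in order of completion. Given the pointers, different jobs have independent data, and later messages are generated by the same conditional law in both experiments. So it suffices to compare the two laws of message $k$, given the pointers and the messages of its already truncated predecessors.

Starting from the truncated job $k$, restore its planted columns in the order $i=P,P-1,\dots,r_k$. At step $i$, condition on

- the predecessors' messages,
- all pointers except $u_i^*$,
- all columns of job $k$ outside layer $i$.

If $i>r_k$, this information is independent of $u_i^*$, because layer $i-1$ is still null. If $i=r_k$, it depends on $u_i^*$ only through the $n_k$ hints in property 2. By (18), the posterior $\varpi$ of $u_i^*$ satisfies $\mathbb E\max_u\varpi(u)\le e^{-d_i/32}$.

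Under this conditioning, the message is a function of the independent columns of layer $i$. The job has at most $4^J$ samples. So planting one column has density at most $(2^{d_{i+1}}/\theta)^{4^J}\le e^{d_i/128}$, where $d_{P+1}=0$ and $d_P$ is large. By (19) and Jensen's inequality, this step costs at most $\sqrt Ze^{-d_i/128}$.

There are at most $UP$ steps. Once all jobs are truncated, (18) applies to the output's guess of $u_P^*$. Adding the errors proves the lemma. ∎

*1) Labels from the progress index.* Let $e_k$ be the target (1) of job $k$. If $e_k<K$, assign the job to a stage of task $e_k$: the last stage if it is pooled, and the second-to-last if it is local. Both stages have level $\nu(e_k)$, and the job has fewer than $4^{\nu(e_k)+1}$ samples. The output counts as a pooled job for task $\rho_J$.

For $c<K$, let $\mathcal P_c$ be the set of pooled jobs for $c$ whose completion leaves the counter at $c$. Together they have fewer than $4^{\nu(c)}$ samples.

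The *load* of a job is the number of pairs consisting of one of its samples and a link of its stage that is present in that sample. The load of $\mathcal P_c$ is the sum over its jobs. Call the execution *regular* if each of these loads is below $q/2$ for a sharp stage, and below $9q4^{j-I}$ for a weak stage of level $j$.

The identity of the next job to complete is determined by the earlier messages, so we may draw its samples at completion. Its stage and its membership in $\mathcal P_c$ are determined before that draw. Each load is thus a sum of adaptively selected independent Bernoulli variables. If their means sum to at most $\bar x$, the exponential supermartingale gives $\Pr\{\text{load}\ge x\}\le e^{2\bar x-x}$.

We can take $\bar x=q/16$ for a sharp stage and $\bar x=4^{j+1-I}$ for a weak stage. There are at most $U+K$ loads, so
$$\Pr\{\text{not regular}\}\le(U+K)e^{-q/4}\le1/20.\tag{20}$$

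Consider a regular execution with $\rho_J<K$. Every completed job has $e_k\le\rho_J$, so it has a stage. If $k'\prec k$, the counter at the launch of $k$ is at least $e_{k'}$. Hence $e_{k'}\le e_k$, and equality forces $k$ to be pooled. Stages are therefore nondecreasing along $\prec$.

Let $\mathcal N_k$ consist of $k$ and its predecessors in the same stage. For a local job it is $\{k\}$. For a pooled job it is contained in $\{k\}\cup\mathcal P_{e_k}$. Choose the labels as follows.

- In a weak stage, $r_k$ is its only link. Then $n_k\delta_j^2\le18/289<1/16$.
- In a sharp stage, $r_k$ is its first link that is absent from all samples of $\mathcal N_k$. Such a link exists because the total load is below $q$.

Within a stage, $\mathcal N_k$ grows along $\prec$. Both properties in Lemma 3 therefore hold.

*2) Adaptive schedules.* Describe a schedule by listing, for each completed job, its launch number, its batch size and the number of completions before its launch. There are at most $(U^24^J+1)^U$ descriptions. Let the $k$-th completed job read its samples from the $k$-th of $U$ independent streams.

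For each description, simulate the protocol with the prescribed predecessors, using a default message or output when they are inconsistent with it. This is a fixed-schedule protocol, and it agrees with the actual execution whenever that description occurs.

Regularity and the labels depend only on the description and the presence bits. Lemma 3, a union bound, (17) and (20) give
$$\Pr\{\rho_J<K,\ S(\hat w)<c_1\varepsilon_0\}\le\frac1{20}+(U^24^J+1)^U(UP\sqrt Z+1)e^{-d_P/128}.$$
This is at most $1/10$ if $Z\le e^{d_P/128}$ and $d_P$ is large.

With the other parameters fixed, the dimension of the construction is $O(d_P)$. Padding with unused coordinates covers every large $d$, with $d_P$ proportional to $d$. Now average over $\omega$ and fix pointers for which the bound holds. Since $q=O(J+\ln U)$, Theorem 2 follows. ∎

### D. Proof of Theorem 3

Write $K=K_J$ and $\Psi=\Psi_J$.

*Upper bound.* Let device $n$ attain the minimum in (4). Whenever the network is idle with counter $c<K$, proceed as follows.

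- If $2^{\eta_n}$ does not divide $c$, run one job on device $n$.
- Otherwise, run a schedule that collects $4^{\nu(c)}$ samples, at cost arbitrarily close to $\Omega(4^{\nu(c)})$.

The second step raises the counter, because either one of its jobs is local or the pool fills. Since $K\ge2^J$, there are at most $2K/2^{\eta_n}$ steps of the first kind. There are at most $2K/2^j$ steps of the second kind at each level $j\ge\eta_n$. The infimum cost is thus at most $2(J+2)K\Psi$, using at most $4^JK\le32^J$ jobs.

*Lower bound.* Let $j\le J$ be the largest level with $\Omega(4^j)\ge2^j\Psi$. Such a level exists. Otherwise (4) would force $\Omega_n\ge\Psi$ for every $n$, and then $\Omega(1)\ge\Psi$. By maximality of $j$, every device with $\eta_n>j$ has $\Omega_n\ge2^{\eta_n}\Psi$.

Trace the final counter backwards. Each positive value was reached by a full pool for the preceding task, or by a local job launched at an earlier value. This partitions the tasks $0,\dots,\rho_J-1$ into segments with disjoint sets of jobs and non-overlapping time intervals. The cost of the schedule is at least the sum of the segment costs.

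A pooled segment at a multiple of $2^j$ costs at least $\Omega(4^j)\ge2^j\Psi$. A local segment on device $n$ contains a multiple of $2^j$ only if $\eta_n>j$. It then contains at most $2^{\eta_n-j}$ of them and costs at least $2^{\eta_n}\Psi$. There are at least $K/2^j$ multiples in total, so the cost is at least $K\Psi$.

*Problem $(\mathcal P0)$.* The upper bound on $C^*$ follows from Theorem 1. Suppose that a protocol guarantees $\mathbb ES(\hat w)\le\varepsilon_J^-/2$. Markov's inequality gives $\Pr\{S(\hat w)<\varepsilon_J^-\}\ge1/2$. On the distribution of Theorem 2, it follows that $\Pr\{\rho_J\ge K\}\ge2/5$. Its expected cost is therefore at least $\frac25K\Psi$. ∎
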